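\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Model Size versus Oracle Calls: The Exact Trade-off for\\
Learning-Enabled Lipschitz Convex Optimization in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

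\begin{document}
\maketitle

\begin{abstract}
Learning-enabled ADMM trains a model of a convex objective once and reuses it for many constraint sets.
We determine how many exact evaluations of the objective such a model can replace in the worst case.
The objective is convex and $1$-Lipschitz on $\R^n$, and the constraint sets are closed convex subsets of the unit ball.
The model is an arbitrary string of $S$ bits, the solver may be randomized and makes $T$ oracle calls per instance, and all other computation is free.
Let $\kappa_T=2T+1$ for proximal calls and $\kappa_T=\sqrt{T+1}$ for subgradient calls.
For fixed $T$ and $\varepsilon\in(0,1)$, and as $n\to\infty$, we prove that the smallest model achieving optimality gap $1/(\kappa_T+1/\varepsilon)$ has $P_n(\varepsilon)2^{o(n)}$ bits.
Here $P_n(\varepsilon)$ is the largest number of points in the unit ball with pairwise squared distances at least $2\varepsilon$.
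Every subexponential size $S\gg n^2$ gives the same limiting gap $1/(\kappa_T+1)$, so such a model is worth half of one proximal call.
The bounds are attained by a single primal--dual model, followed by over-relaxed ADMM or by a subgradient method.
In contrast, a Moreau envelope known only to have uniform error at most $\eta$ gives the limiting gap $\min\{2\eta,1/\kappa_T\}$, so combining it with exact calls gains nothing in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications minimize one convex objective over a long sequence of different constraint sets.
In model predictive control, for example, the cost stays fixed while the initial state changes.
The Alternating Direction Method of Multipliers (ADMM) suits this situation because it treats the objective through its proximal operator and the constraints through a projection \citep{boyd2011}.
When the objective is complicated, the proximal evaluations dominate the cost.

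Since the objective does not change, one can try to learn it in advance.
The LEAF framework of \citet{nguyen2026} fits a convex network to the Moreau envelope of the objective and uses the same network for every constraint set.
Under suitable conditions, the resulting iteration converges to a minimizer of a surrogate objective, and its error is controlled by an assumed bound on the error of the network.
That analysis leaves a more basic question open.
\emph{How many exact proximal evaluations can a model of a given size replace, if the model and the solver are both designed as well as possible?}
The two extreme cases are classical.
Solving without a model is the subject of oracle complexity, and solving without exact evaluations is essentially a question of approximation theory.
The promise of learning-enabled optimization lies between them, where a moderate model and a few exact evaluations might achieve what neither achieves alone.

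This paper answers the question for Lipschitz convex objectives and bounded constraint sets in high dimension.
Normalize the Lipschitz constant and the radius to one.
Without a model, the best worst-case gap after $T$ calls tends to $1/\kappa_T$ as the dimension $n$ grows, where
\begin{equation}
\label{eq:kappa}
\kappa_T=2T+1\quad\text{for proximal calls},\qquad
\kappa_T=\sqrt{T+1}\quad\text{for subgradient calls}.
\end{equation}
Let $P_n(\varepsilon)$ be the largest number of points in the unit ball of $\R^n$ with pairwise squared distances at least $2\varepsilon$.
We show that, for fixed $T$ and $\varepsilon\in(0,1)$ and as $n\to\infty$, the gap $\delta$ and the least model size $S$ that achieves it are related by
\begin{equation}
\label{eq:law}
\frac1\delta=\kappa_T+\frac1\varepsilon,
\qquad S=P_n(\varepsilon)\,2^{o(n)}.
\end{equation}
Thus the precision $1/\delta$ is the sum of an online part and an offline part.
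For ADMM, a model amounts to a head start of $1/(2\varepsilon)$ iterations, however many iterations follow.
Since $P_n(\varepsilon)=\varepsilon^{-n/2}2^{O(n)}$, a head start that covers even one percent of a long run takes $\delta^{-n/2}2^{-O(n)}$ bits.
This has the same exponent of $\delta$ as the size needed to make no calls at all.

The results concern information in the worst case.
They count bits and oracle calls, and our optimal model is not claimed to be fast to train or evaluate.
They do not rule out large savings for structured objectives such as sums of low-dimensional terms.

The contributions of this paper are the following.
\begin{itemize}
\item \textit{A lower bound for all models and solvers}:
We prove the lower half of \eqref{eq:law} for arbitrary architectures, training procedures, and randomized solvers.
It holds even when the instances differ only in the right-hand side of an equality constraint.
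\item \textit{An optimal learning-enabled method}:
We construct a model of the objective together with its conjugate, and two solvers that use it to prove the upper half of \eqref{eq:law}.
One model serves both oracles and all $T$.
\item \textit{The value of subexponential models}:
For fixed $T$ and $n^2\ll S\le 2^{o(n)}$, the optimal gap tends to $1/(\kappa_T+1)$.
\item \textit{The value of envelope accuracy}:
If the solver knows only that a learned envelope has uniform error at most $\eta$, its optimal gap tends to $\min\{2\eta,1/\kappa_T\}$.
Under this guarantee the two precisions combine by a maximum instead of a sum.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem} defines the problem.
Section~\ref{sec:framework} describes the model and the algorithms.
Section~\ref{sec:analysis} states the main results, Section~\ref{sec:mpc} applies the method to model predictive control, and Section~\ref{sec:conclusion} concludes.
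The main proofs are in the appendices.

\section{Literature review}
\label{sec:lit}

We review three topics: (i) learning approaches, (ii) oracle complexity, and (iii) approximation and preprocessing.

\medskip
\noindent{\bf Learning approaches.}
Amortized optimization is surveyed by \citet{amos2023}.
Learned components include warm starts \citep{sambharya2024}, proximal operators \citep{meinhardt2017}, and Moreau envelopes \citep{nguyen2026}.
We take our setting from the last of these works: the objective is learned once, and the constraints arrive later.
The closest quantitative work that we know is that of \citet{pan2026}.
They give upper and lower memory bounds for parametric convex problems in which stored solutions provide a starting point for a bounded number of iterations.
Here the stored information and the solver are both unrestricted, the instances range over all convex constraint sets in a ball, and the exchange rate between memory and oracle calls is found with its exact constant.

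\medskip
\noindent{\bf Oracle complexity.}
The theory without a model goes back to \citet{nemirovski1983}; see \citet{braun2017} for distributional lower bounds.
For subgradient calls, the exact value $1/\sqrt{T+1}$ is established by \citet{drori2016}.
For proximal calls, lower bounds of order $1/T$ are due to \citet{woodworth2016}, and averaged Peaceman--Rachford splitting \citep{lions1979} attains this order \citep{davis2016}.
For the KKT residual, \citet{chen2026} find the exact optimal bound among linear-span accelerations of linearized ADMM.
These lower bounds assume that the solver starts with no information about the particular objective.
Our online steps are standard: Peaceman--Rachford splitting, and the subgradient method with a hint \citep{nemirovski2004,rakhlin2013}.
Our hard functions use the staggered affine pieces of \citet{nemirovski1994}.

\medskip
\noindent{\bf Approximation and preprocessing.}
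In fixed dimension, storing a Lipschitz convex function to uniform accuracy $\delta$ takes order $\delta^{-n/2}$ bits \citep{bronshtein1976,guntuboyina2013}.
The constants in that estimate depend on $n$, so it does not locate the threshold in \eqref{eq:law}, even for $T=0$.
Our model is an approximate relative of the function of \citet{fitzpatrick1988}.
Its construction combines a leave-one-out argument \citep{haussler1994} with the boosting and minimax approach to sample compression \citep{freund1995,moran2016}.
Query lower bounds in the presence of advice were studied by \citet{yao1990}.
We use the known reduction from advice to many independent instances \citep{impagliazzo2010,chung2020}.

\section{Problem Formulation}
\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_n$ is the closed unit ball of $\R^n$, and $[N]=\{1,\dots,N\}$.
Logarithms are to base two.
The projection onto a closed convex set $C$ is $\Pi_C$, and $f^*(u)=\sup_x\{\ip ux-f(x)\}$ is the conjugate of $f$.

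\subsection{Optimization problem}

Let $\calF_n$ be the set of convex $1$-Lipschitz functions $f:\R^n\to\R$.
We consider
\begin{equation}
\label{eq:problem}
\text{minimize}\quad f(z)\qquad\text{s.t.}\quad z\in C,
\end{equation}
where $f\in\calF_n$ is fixed and the \emph{instance} $C$ is a nonempty closed convex subset of $B_n$.
For Lipschitz constant $G$ and radius $R$, all gaps below are multiplied by $GR$.

\subsection{Moreau envelopes and oracles}

For $\lambda>0$, the Moreau envelope of $f$ is
\[
M_\lambda f(q)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-q\|^2\Big\},
\]
and $\prox_{\lambda f}(q)$ is the unique minimizer.
A \emph{proximal call} takes any $q\in\R^n$ and any $\lambda>0$, and returns $\prox_{\lambda f}(q)$ and $M_\lambda f(q)$.
A \emph{subgradient call} takes any $q\in\R^n$, and returns $f(q)$ and the set $\partial f(q)$.
Our algorithms need less: proximal points with $\lambda=1$, or one arbitrary subgradient per call.
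Every statement below applies to either oracle, with the corresponding $\kappa_T$ from \eqref{eq:kappa}.

\subsection{Learning-enabled schemes}

\begin{definition}
An \emph{$(S,T)$-scheme} consists of a trainer and a solver.
The trainer is an arbitrary map from $\calF_n$ to $\{0,1\}^S$.
The solver receives this string and the set $C$, makes at most $T$ adaptive calls to the oracle of $f$, and returns $\hat z\in C$.
The two may share a random seed.
The optimal gap is
\[
\Err_n(S,T)=\inf_{\text{schemes}}\ \sup_{f,\,C}\ \E\Big[f(\hat z)-\min_Cf\Big],
\]
and $S_n(T,\delta)$ is the least $S$ with $\Err_n(S,T)\le\delta$.
\end{definition}

The trainer knows $f$ completely, and the solver may use the model and $C$ without limit.
For instance, a network of any fixed architecture with $p$ double-precision weights is covered by $S=64p$.

We need the following facts about the packing number $P_n(\varepsilon)$ defined in Section~\ref{sec:intro}.

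\begin{proposition}
\label{prop:packing}
Let $0<\varepsilon\le2$.
\begin{itemize}
\item[(i)] $(2\varepsilon)^{-n/2}\le P_n(\varepsilon)\le(8/\varepsilon)^{n/2}$.
\item[(ii)] If $\varepsilon<1$, then $P_n(\varepsilon)\ge e^{n(1-\varepsilon)^2/2}$. If $\varepsilon>1$, then $P_n(\varepsilon)\le\varepsilon/(\varepsilon-1)$.
\item[(iii)] For fixed $0<\varepsilon'<\varepsilon$ and fixed $m$, as $n\to\infty$,
\[
P_n(\varepsilon')\le O(n^{5/2})\,(\varepsilon/\varepsilon')^{n/2}P_n(\varepsilon)
\qquad\text{and}\qquad
P_n(\varepsilon)\le O(1)\,P_{n-m}(\varepsilon').
\]
\end{itemize}
\end{proposition}
\noindent{\bf Proof}: See Appendix~\ref{app:packing}.

\section{A Primal--Dual Learning Framework}
\label{sec:framework}

We learn a lower bound on the function $f(x)+f^*(u)$ of a point $x$ and a slope $u$.
For each instance, this model supplies a feasible point and a primal--dual starting pair.
Whenever the feasible point is poor, the starting pair is correspondingly good, and a weighted average exploits this.

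\subsection{The primal--dual model}

\begin{definition}
\label{def:model}
An \emph{$(\varepsilon,\sigma)$-model} of $f\in\calF_n$ is a continuous convex function $\Lambda:B_n\times B_n\to\R$ such that
\begin{equation}
\label{eq:sandwich}
\ip xu-\frac\varepsilon2\big(\|x\|^2+\|u\|^2\big)-\sigma
\ \le\ \Lambda(x,u)\ \le\ f(x)+f^*(u)
\qquad\text{for all }x,u\in B_n.
\end{equation}
\end{definition}

A model is thus a convex certificate for a weakened Fenchel--Young inequality.
Given an instance $C$, the solver first computes a saddle point $(\bar x,\bar u;\bar y)$ of
\begin{equation}
\label{eq:saddle}
\min_{x\in C,\ u\in B_n}\ \max_{y\in C}\ \ 
\Phi(x,u;y)=\Lambda(x,u)-\ip uy+\frac\varepsilon2\big(\|x\|^2+\|u\|^2\big).
\end{equation}
One exists because $\Phi$ is continuous and convex--concave on compact convex sets.
This step makes no oracle calls.

\subsection{Training the model}
\label{sec:training}

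Fix $\varepsilon\in(0,2]$ and a tolerance $\tau\in(0,1/10]$.
Let $\calN\subset B_n$ be a $\tau$-net with $|\calN|\le(3/\tau)^n$, and let $\Omega=\calN\times\calN$.
For $\omega=(x_\omega,u_\omega)\in\Omega$, put $z_\omega=(x_\omega+u_\omega)/2$, and call $\lfloor\|z_\omega\|^2/\tau\rfloor+1$ the \emph{level} of $\omega$.
There are at most $2/\tau$ levels.
Two elements $\omega,\omega'$ are \emph{close} if they have the same level $k$ and $\|z_\omega-z_{\omega'}\|^2<2\varepsilon k\tau$.

Let $N=\lceil2P_n(\varepsilon)/\tau^2\rceil$.
For every list in $\Omega^N$, fix a maximal matching among the pairs of positions that hold close entries, for instance the greedy one.
A \emph{table} consists of a blank position $I\in[N]$ and, for each position $j\neq I$, an entry $\omega_j\in\Omega$ and a label $a_j\in\calN$.
On input $\omega\in\Omega$, the table places $\omega$ in position $I$ and forms the matching.
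It outputs $(a_j,u_{\omega_j})$ if $I$ is matched to $j$, and $(0,0)$ if $I$ is unmatched.

The stored string describes $r=\lceil8\tau^{-2}\ln(4|\Omega|)\rceil$ tables.
Let $(p_\omega,v_\omega)\in B_n\times B_n$ be the average of their outputs on $\omega$.
The trainer chooses the tables to minimize $\max_{\omega}\calL_\omega(p_\omega,v_\omega)$, where
\begin{equation}
\label{eq:loss}
\calL_\omega(p,v)=f(p)+f^\circ(v)-\ip{u_\omega}p-\ip v{x_\omega}+\ip{x_\omega}{u_\omega}-\varepsilon\|z_\omega\|^2
\end{equation}
and $f^\circ(v)=\max_{a\in B_n}\{\ip va-f(a)\}$.
From the tables alone, the solver forms the convex function
\begin{equation}
\label{eq:Lambda}
\Lambda(x,u)=\max_{\omega\in\Omega}\Big\{\ip{x_\omega}{u_\omega}-\varepsilon\|z_\omega\|^2+\ip{v_\omega}{x-x_\omega}+\ip{p_\omega}{u-u_\omega}\Big\}-10\tau .
\end{equation}

\subsection{The ADMM algorithm}

Algorithm~\ref{alg:admm} runs over-relaxed ADMM with penalty parameter $1$ and relaxation parameter $2$, which is Peaceman--Rachford splitting.
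The point $\bar y$ enters the final average with the weight of $1/(2\varepsilon)$ iterations.
The output is a convex combination of points of $C$, so it is feasible.

\begin{algorithm}[ht]
\caption{ADMM with a learned head start}
\label{alg:admm}
\begin{algorithmic}[1]
\Require An $(\varepsilon,\sigma)$-model $\Lambda$, an instance $C$, and a budget $T$
\State Compute a saddle point $(\bar x,\bar u;\bar y)$ of \eqref{eq:saddle}
\State $w^0=\Pi_C(\bar x-\bar u)$ and $\alpha^0=\bar u$
\For{$i=0,\dots,T-1$}
\State $z^{i+1}=\prox_f(w^i+\alpha^i)$ and $\tilde z^{i+1}=2z^{i+1}-w^i$
\State $w^{i+1}=\Pi_C(\tilde z^{i+1}-\alpha^i)$ and $\alpha^{i+1}=\alpha^i+w^{i+1}-\tilde z^{i+1}$
\EndFor
\State \Return $\hat z=\big(\bar y/\varepsilon+w^0+2\sum_{i=1}^Tw^i\big)\big/\big(2T+1+1/\varepsilon\big)$
\end{algorithmic}
\end{algorithm}

\subsection{The subgradient algorithm}

Algorithm~\ref{alg:sub} uses $\bar u$ as a fixed guess for the next subgradient, and it moves each query toward $\bar y$.

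\begin{algorithm}[ht]
\caption{Subgradient method with a learned head start}
\label{alg:sub}
\begin{algorithmic}[1]
\Require An $(\varepsilon,\sigma)$-model $\Lambda$, an instance $C$, a budget $T$, and $\kappa=\sqrt{T+1}$
\State Compute a saddle point $(\bar x,\bar u;\bar y)$ of \eqref{eq:saddle}, and set $c^0=\bar x$
\For{$i=0,\dots,T$}
\State $w^i=\Pi_C(c^i-\bar u/\kappa)$ and $y^i=(\bar y/\varepsilon+\kappa w^i)/(\kappa+1/\varepsilon)$
\State If $i<T$, obtain $u^i\in\partial f(y^i)$ and set $c^{i+1}=\Pi_C(c^i-u^i/\kappa)$
\EndFor
\State \Return $\hat z=\frac1{T+1}\sum_{i=0}^Ty^i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:analysis}

Two lemmas give the upper bound.
The first concerns the trainer.

\begin{lemma}
\label{lem:model}
Let $f\in\calF_n$, $\varepsilon\in(0,2]$, and $\tau\in(0,1/10]$.
The function \eqref{eq:Lambda} is an $(\varepsilon,18\tau)$-model of $f$.
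Its tables take at most $c_0n^2\tau^{-4}\log^2(1/\tau)P_n(\varepsilon)$ bits, where $c_0$ is an absolute constant.
\end{lemma}
\noindent{\bf Proof}: See Appendix~\ref{app:model}.

\medskip
The second concerns the solvers.

\begin{lemma}
\label{lem:solver}
Given an $(\varepsilon,\sigma)$-model of $f\in\calF_n$ and any instance $C$, Algorithms~\ref{alg:admm} and~\ref{alg:sub} make $T$ calls and return $\hat z\in C$ with
\[
f(\hat z)-\min_Cf\le\frac1{\kappa_T+1/\varepsilon}+\sigma .
\]
Without a model, that is, with $\bar x=\bar u=0$ and with $1/\varepsilon$ replaced by $0$, their gap is at most $1/\kappa_T$.
\end{lemma}
\noindent{\bf Proof}: See Appendix~\ref{app:solver}.

\medskip
The main theorem adds a matching lower bound for every scheme.

\begin{theorem}[Matching bounds]
\label{thm:main}
Let $T\ge0$, $\varepsilon\in(0,2]$, and $\tau\in(0,1/10]$.
\begin{itemize}
\item[(i)] For every $n$, if $S\ge c_0n^2\tau^{-4}\log^2(1/\tau)P_n(\varepsilon)$, then a deterministic scheme gives
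\[
\Err_n(S,T)\le\frac1{\kappa_T+1/\varepsilon}+18\tau .
\]
\item[(ii)] Let $m=2(T+1)\lceil80(T+1)^3\tau^{-7}\rceil$. If $n>m$ and $(S+1)\,n^3\log(8/\varepsilon)\le P_{n-m}(\varepsilon)$, then
\[
\Err_n(S,T)\ge\frac1{\kappa_T+1/\varepsilon}-15\tau .
\]
This holds even if all instances are intersections of $B_n$ with translates of one fixed subspace.
\end{itemize}
\end{theorem}
\noindent{\bf Proof}: Part (i) follows from Lemmas~\ref{lem:model} and~\ref{lem:solver}. For part (ii), see Appendix~\ref{app:lower}.

\medskip
As the dimension grows, the two bounds meet.

\begin{theorem}[The exact trade-off]
\label{thm:limit}
Fix $T\ge0$ and let $n\to\infty$.
\begin{itemize}
\item[(i)] Fix $0<\delta<1/(\kappa_T+1)$, and define $\varepsilon\in(0,1)$ by $1/\delta=\kappa_T+1/\varepsilon$. Then
\[
\log S_n(T,\delta)=\log P_n(\varepsilon)+o(n).
\]
\item[(ii)] If $S=S(n)$ satisfies $S/n^2\to\infty$ and $\log S=o(n)$, then $\Err_n(S,T)\to1/(\kappa_T+1)$.
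\end{itemize}
\end{theorem}
\noindent{\bf Proof}: See Appendix~\ref{app:limit}.

\medskip
We next drop the limit on size and ask what accuracy alone is worth.
Fix $\lambda_0>0$.
Suppose that the solver is given the entire envelope $M_{\lambda_0}\hat f$ of some $\hat f\in\calF_n$, with the promise that
\begin{equation}
\label{eq:promise}
\sup_{q\in\R^n}\big|M_{\lambda_0}f(q)-M_{\lambda_0}\hat f(q)\big|\le\eta .
\end{equation}
Let $\Err^{\mathrm{env}}_n(\eta,T)$ be the optimal expected gap of a randomized solver with $T$ calls, in the worst case over $C$ and over all pairs $f,\hat f\in\calF_n$ satisfying \eqref{eq:promise}.

\begin{theorem}[Envelope accuracy alone]
\label{thm:accuracy}
For all $\eta>0$ and $T\ge0$,
\[
\lim_{n\to\infty}\Err^{\mathrm{env}}_n(\eta,T)=\min\{2\eta,\,1/\kappa_T\}.
\]
Moreover, $\lim_{n\to\infty}\Err_n(0,T)=1/\kappa_T$.
\end{theorem}
\noindent{\bf Proof}: See Appendix~\ref{app:accuracy}.

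\medskip
Minimizing the surrogate $\hat f$, as LEAF does, gives gap at most $2\eta$.
By Theorem~\ref{thm:accuracy}, any smaller dimension-independent guarantee under \eqref{eq:promise} takes as many calls as it would with no model.

\begin{remark}
The hard objectives in Theorem~\ref{thm:main}(ii) are not much larger than the model.
They have $\lceil(S+1)n^3\log(8/\varepsilon)\rceil$ cells, each with $T+1$ affine pieces, together with one fixed base function.
In particular, the lower bound for polynomial-size models does not rely on objectives with exponentially long descriptions.
\end{remark}

\section{Application to Model Predictive Control}
\label{sec:mpc}

The exponent $n/2$ is unavoidable for general objectives, but models add over separable blocks.
Consider a control problem with horizon $H$ and stage variables $z_k\in B_d$.
Its cost is $f(z)=\sum_{k=1}^Hf_k(z_k)$ with $f_k\in\calF_d$.
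The linear dynamics, the initial state, and the convex state and input constraints define a nonempty closed convex set $C\subseteq(B_d)^H$.

\begin{proposition}
Let $\varepsilon\in(0,2]$ and $\tau\in(0,1/10]$.
With at most $c_0d^2\tau^{-4}\log^2(1/\tau)(8/\varepsilon)^{d/2}$ bits for each distinct stage cost and $T$ calls to the oracle of $f$, one obtains for every such $C$ a point $\hat z\in C$ with
\[
\frac1H\Big(f(\hat z)-\min_Cf\Big)\le\frac1{\kappa_T+1/\varepsilon}+18\tau .
\]
\end{proposition}
\noindent{\bf Proof}:
Take models $\Lambda_k$ from Lemma~\ref{lem:model}, and put $\Lambda(x,u)=\sum_k\Lambda_k(x_k,u_k)$.
Then \eqref{eq:sandwich} holds with $\sigma=18H\tau$ and with $(B_d)^H$ in place of $B_n$.
All subgradients of $f$ lie in $(B_d)^H$.
Appendix~\ref{app:solver} now applies, with the bound $\frac12(\|x\|^2+\|u\|^2)\le1$ replaced by $\frac12(\|x\|^2+\|u\|^2)\le H$.
\hfill$\square$

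\medskip
For identical stage costs, the model size is therefore independent of the horizon.
We do not claim that this bound is optimal for separable objectives.

\section{Conclusion}
\label{sec:conclusion}

For Lipschitz convex objectives and bounded constraints in high dimension, the worst-case precision of a learning-enabled solver is the sum of two terms.
One depends only on the number of oracle calls.
The other depends only on the size of the model, through a packing number of the ball.
A primal--dual model attains this sum, whereas a guarantee of uniform envelope accuracy gives only a maximum.
It remains open to find the corresponding law for smooth objectives, to treat dimensions comparable to $T$, and to identify classes of objectives whose primal--dual models can be trained and evaluated efficiently.

\appendix

\section{Proof of Proposition~\ref{prop:packing}}
\label{app:packing}

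(i) The balls of radius $\sqrt{2\varepsilon}$ around a maximal packing cover $B_n$.
The open balls of half that radius are disjoint and lie in $(1+\sqrt{\varepsilon/2})B_n$.
Comparing volumes gives $(2\varepsilon)^{-n/2}\le P_n(\varepsilon)\le(1+\sqrt{2/\varepsilon})^n\le(8/\varepsilon)^{n/2}$.

(ii) Let $\varepsilon<1$, and take a maximal set of unit vectors $y_j$ with pairwise inner products at most $1-\varepsilon$.
The caps $\{y:\ip y{y_j}>1-\varepsilon\}$ cover the sphere, and each has measure at most $e^{-n(1-\varepsilon)^2/2}$ \citep[Lemma~2.2]{ball1997}.
For $\varepsilon>1$, a packing of $J$ points satisfies $J(J-1)\varepsilon\le\sum_{i<j}\|y_i-y_j\|^2\le J^2$.

(iii) By \citet{rogers1963}, for $n\ge9$ and $0<\varrho<1$, the ball $B_n$ can be covered by $O(n^{5/2})\varrho^{-n}$ balls of radius $\varrho$, with an absolute constant.
Take $\varrho^2=\varepsilon'/\varepsilon$.
Each small ball contains at most $P_n(\varepsilon)$ points with squared distances at least $2\varepsilon'$, which proves the first bound.
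For the second, cover $B_m$ by $O(1)$ balls of radius $h$, where $2h^2=\varepsilon-\varepsilon'$.
Consider the points of a packing whose last $m$ coordinates lie in one of these balls.
Their first $n-m$ coordinates have pairwise squared distances at least $2\varepsilon-4h^2=2\varepsilon'$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:model}}
\label{app:model}

A table takes at most $\lceil\log N\rceil+3N\lceil\log|\calN|\rceil$ bits.
Multiplying by $r$ gives the stated size.
Adding a constant to $f$ changes neither \eqref{eq:sandwich} nor \eqref{eq:loss}, so we assume $f(0)=0$.
Then $|f|\le1$ on $B_n$.
The loss $\calL_\omega$ is convex, and it is $2$-Lipschitz in each of $p$ and $v$.

\medskip
\noindent\textit{Step 1: Few positions are unmatched.}
In a maximal matching, no two unmatched positions hold close entries.
At level $k$, the points $z_\omega/\sqrt{k\tau}$ of the unmatched entries therefore lie in $B_n$ and have pairwise squared distances at least $2\varepsilon$.
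Hence at most $(2/\tau)P_n(\varepsilon)\le\tau N$ positions are unmatched.

\medskip
\noindent\textit{Step 2: Small loss on average.}
Let $\nu$ be any distribution on $\Omega$.
We construct a random table whose mean output has $\nu$-average loss at most $6\tau$.

Draw $\omega_1,\dots,\omega_N$ independently from $\nu$, and draw $I$ independently and uniformly from $[N]$.
Let $\omega=(x,u)$ be the entry in position $I$.
Let $\chi\in\{0,1\}$ indicate that $I$ is matched.
Let $\omega'=(x',u')$ be the entry of its partner, with $\omega'=\omega$ if $\chi=0$.
By Step 1, $\Pr(\chi=0)\le\tau$.
For each list, passing to the partner is an involution of $[N]$ that preserves the matched positions.
Consequently,
\begin{equation}
\label{eq:exchange}
(\omega,\omega',\chi)\quad\text{and}\quad(\omega',\omega,\chi)\quad\text{have the same distribution.}
\end{equation}

On the support of $\nu$, define $v(\omega)=\E[\chi u'\mid\omega]\in B_n$.
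The function $a\mapsto\ip{v(\omega)}a-f(a)$ is $2$-Lipschitz, so we can choose $a(\omega)\in\calN$ with
\[
\ip{v(\omega)}{a(\omega)}-f(a(\omega))\ge f^\circ(v(\omega))-2\tau .
\]
Define $p(\omega)=\E[\chi\,a(\omega')\mid\omega]$.
Consider the table with blank position $I$, entries $\omega_j$, and labels $a(\omega_j)$ for $j\ne I$.
It is independent of $\omega$, so its mean output on $\omega$ is $(p(\omega),v(\omega))$.

Jensen's inequality, $f(0)=0$, and \eqref{eq:exchange} give
\[
\E f(p(\omega))\le\E[\chi f(a(\omega'))]=\E[\chi f(a(\omega))]\le\E f(a(\omega))+\tau .
\]
Again by \eqref{eq:exchange},
\begin{align*}
\E\ip u{p(\omega)}&=\E[\chi\ip u{a(\omega')}]=\E[\chi\ip{u'}{a(\omega)}]=\E\ip{v(\omega)}{a(\omega)}\\
&\ge\E\big[f(a(\omega))+f^\circ(v(\omega))\big]-2\tau .
\end{align*}
Subtracting, we obtain
\begin{equation}
\label{eq:half1}
\E\big[f(p(\omega))+f^\circ(v(\omega))-\ip u{p(\omega)}\big]\le3\tau .
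\end{equation}
Next, $\ip{x-x'}{u-u'}\le\|z_\omega-z_{\omega'}\|^2$.
For close entries, the right side is at most $2\varepsilon(\|z_\omega\|^2+\tau)$.
Using \eqref{eq:exchange} once more and $\varepsilon\le2$,
\begin{align}
\E\big[\ip xu-\ip{v(\omega)}x\big]
&=\E[(1-\chi)\ip xu]+\tfrac12\E[\chi\ip{x-x'}{u-u'}]\nonumber\\
&\le\varepsilon\,\E\|z_\omega\|^2+3\tau .
\label{eq:half2}
\end{align}
The sum of \eqref{eq:half1} and \eqref{eq:half2} is $\E\,\calL_\omega(p(\omega),v(\omega))\le6\tau$.

\medskip
\noindent\textit{Step 3: Small loss everywhere.}
There are finitely many tables.
The $\nu$-average loss of the mean output is linear in $\nu$, and it is continuous and convex in the distribution of the table.
By the minimax theorem, there is one distribution of tables whose mean output has loss at most $6\tau$ at every $\omega\in\Omega$.

Draw $r$ tables independently from this distribution.
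An average of $r$ independent copies of a $B_n$-valued vector has expected distance at most $r^{-1/2}\le\tau/2$ from its mean.
By the bounded differences inequality, this distance exceeds $\tau$ with probability at most $e^{-r\tau^2/8}\le1/(4|\Omega|)$.
Take a union bound over both output components and all $\omega$.
It shows that some choice of $r$ tables, and hence the trainer's choice, satisfies
\begin{equation}
\label{eq:uniformloss}
\calL_\omega(p_\omega,v_\omega)\le10\tau\qquad\text{for all }\omega\in\Omega .
\end{equation}

\medskip
\noindent\textit{Step 4: The two inequalities in \eqref{eq:sandwich}.}
Let $x,u\in B_n$.
For every $\omega$,
\begin{align*}
f(x)+f^*(u)&\ge\ip{v_\omega}x-f^\circ(v_\omega)+\ip u{p_\omega}-f(p_\omega)\\
&=\ip{x_\omega}{u_\omega}-\varepsilon\|z_\omega\|^2+\ip{v_\omega}{x-x_\omega}+\ip{p_\omega}{u-u_\omega}-\calL_\omega(p_\omega,v_\omega).
\end{align*}
With \eqref{eq:uniformloss}, this gives $\Lambda(x,u)\le f(x)+f^*(u)$.
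For the other inequality, choose $\omega$ with $\|x-x_\omega\|\le\tau$ and $\|u-u_\omega\|\le\tau$.
Then $\ip{x_\omega}{u_\omega}\ge\ip xu-2\tau$, and
\[
\varepsilon\|z_\omega\|^2\le\varepsilon\|(x+u)/2\|^2+4\tau\le\tfrac\varepsilon2(\|x\|^2+\|u\|^2)+4\tau .
\]
The two linear terms in \eqref{eq:Lambda} sum to at least $-2\tau$.
This proves the left inequality with $\sigma=18\tau$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:solver}}
\label{app:solver}

Fix $x\in\argmin_Cf$, and put $\delta=1/(\kappa_T+1/\varepsilon)$.
For $u\in B_n$ with $f^*(u)<\infty$, define
\[
\Gamma(w,u)=\ip uw-f^*(u)-f(x),\qquad
\Psi(u)=\tfrac12\|x-\bar x\|^2+\tfrac12\|u-\bar u\|^2 .
\]
The function $\Gamma$ is affine in $w$, and $\Gamma(w,u)\le\ip u{w-x}$.
If $u\in\partial f(w)$, then $u\in B_n$ and $\Gamma(w,u)=f(w)-f(x)$.

\medskip
\noindent\textit{The head start.}
By the saddle property and \eqref{eq:sandwich}, $\Phi(\bar x,\bar u;\bar y)\ge\Phi(\bar x,\bar u;\bar x)\ge-\sigma$.
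The function $\Phi(\cdot,\cdot\,;\bar y)$ is $\varepsilon$-strongly convex and is minimized over $C\times B_n$ at $(\bar x,\bar u)$.
Hence $\Phi(x,u;\bar y)\ge-\sigma+\varepsilon\Psi(u)$.
Using $\Lambda(x,u)\le f(x)+f^*(u)$ and $\frac12(\|x\|^2+\|u\|^2)\le1$, we get
\begin{equation}
\label{eq:head}
\Gamma(\bar y,u)/\varepsilon\le1+\sigma/\varepsilon-\Psi(u).
\end{equation}
We show that the online iterations cost at most the term $\Psi$ that is subtracted here.
We use the projection inequality: if $c^+=\Pi_C(c-g)$ and $x'\in C$, then
\begin{equation}
\label{eq:three}
\ip g{c^+-x'}\le\tfrac12\|c-x'\|^2-\tfrac12\|c^+-x'\|^2-\tfrac12\|c^+-c\|^2 .
\end{equation}

\medskip
\noindent\textit{Algorithm~\ref{alg:admm}.}
Fix $u\in\partial f(\hat z)$, and put $q^i=w^i+\alpha^i$ and $\xi=x+u$.
By \eqref{eq:three},
\[
\Gamma(w^0,u)\le\tfrac12\|\bar x-x\|^2-\tfrac12\|w^0-x\|^2+\ip{u-\bar u}{w^0-x}
=\Psi(u)-\tfrac12\|q^0-\xi\|^2 .
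\]
For one iteration, write $z=z^{i+1}$, $w=w^{i+1}$, $g=q^i-z$, and $h=-\alpha^{i+1}$.
Then $g\in\partial f(z)$, the vector $h$ is normal to $C$ at $w$, and
\[
q^i=z+g,\qquad z-g=w+h,\qquad q^{i+1}=w-h .
\]
These identities give $g+h=z-w=\frac12(q^i-q^{i+1})$ and $\|q^i\|^2-\|q^{i+1}\|^2=4\ip gz+4\ip hw$.
Since $f^*(u)\ge\ip uz-f(z)$ and $\ip h{w-x}\ge0$,
\begin{align*}
\Gamma(w,u)&\le\ip u{w-z}+\ip g{z-x}+\ip h{w-x}\\
&=\ip gz+\ip hw-\ip\xi{z-w}
=\tfrac14\|q^i-\xi\|^2-\tfrac14\|q^{i+1}-\xi\|^2 .
\end{align*}
Summing gives $\Gamma(w^0,u)+2\sum_{i=1}^T\Gamma(w^i,u)\le\Psi(u)$.
Add \eqref{eq:head} and multiply by $\delta$ to obtain
\[
f(\hat z)-f(x)=\Gamma(\hat z,u)\le\delta(1+\sigma/\varepsilon)\le\delta+\sigma .
\]

\medskip
\noindent\textit{Algorithm~\ref{alg:sub}.}
For the analysis only, also pick $u^T\in\partial f(y^T)$ and define $c^{T+1}$ by the same update.
Two uses of \eqref{eq:three} and Young's inequality give
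\begin{align*}
\kappa^{-1}\ip{u^i}{c^{i+1}-x}&\le\tfrac12\|c^i-x\|^2-\tfrac12\|c^{i+1}-x\|^2-\tfrac12\|c^{i+1}-c^i\|^2,\\
\kappa^{-1}\ip{\bar u}{w^i-c^{i+1}}&\le\tfrac12\|c^{i+1}-c^i\|^2-\tfrac12\|w^i-c^{i+1}\|^2,\\
\kappa^{-1}\ip{u^i-\bar u}{w^i-c^{i+1}}&\le\tfrac1{2\kappa^2}\|u^i-\bar u\|^2+\tfrac12\|w^i-c^{i+1}\|^2 .
\end{align*}
Add these inequalities, sum over $i=0,\dots,T$, and multiply by $\kappa^2=T+1$.
The result is $\sum_i\kappa\ip{u^i}{w^i-x}\le\sum_i\Psi(u^i)$.
On the other hand, \eqref{eq:head} gives
\[
f(y^i)-f(x)=\Gamma(y^i,u^i)\le\delta\big(1+\sigma/\varepsilon-\Psi(u^i)+\kappa\ip{u^i}{w^i-x}\big).
\]
Averaging over $i$ and using convexity, we obtain $f(\hat z)-f(x)\le\delta+\sigma$.

\medskip
\noindent\textit{No model.}
The online estimates do not require $\bar x\in C$.
With $\bar x=\bar u=0$ we have $\Psi\le1$, which replaces \eqref{eq:head} and gives the gap $1/\kappa_T$.
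\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:lower}

We place many independent hard problems inside one convex function, one for each point of a packing.
The construction keeps all possible objectives within $\delta$ of a fixed function, which is what allows the packing to be so dense.
We then show that a short string cannot help with more than a small fraction of these problems.

\subsection{The hard objectives}
\label{app:construction}

Put
\[
\kappa=\kappa_T,\qquad\delta=\frac1{\kappa+1/\varepsilon},\qquad\theta=\frac\tau{4(T+1)},\qquad D=\lceil80(T+1)^3\tau^{-7}\rceil .
\]
Write $z=(y,a,b)$ with $y\in\R^{n-m}$ and $a,b\in\R^{(T+1)\times D}$.
A \emph{key} is a sequence $t\in[D]^{T+1}$.
It defines $T+1$ affine functions.
For proximal calls, let $s=\sqrt{\delta/2}$ and
\begin{align*}
\ell_{t,i}(z)&=s(b_{i,t_i}-a_{i,t_i})+2s\sum_{k<i}b_{k,t_k}-4i\theta\qquad(1\le i\le T),\\
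\ell_{t,T+1}(z)&=-\sqrt2\,s\,a_{T+1,t_{T+1}}+2s\sum_{k\le T}b_{k,t_k}-4(T+1)\theta .
\end{align*}
For subgradient calls, let $s=\sqrt{\kappa\delta}$ and
\[
\ell_{t,i}(z)=-s\,a_{i,t_i}-4i\theta\qquad(1\le i\le T+1).
\]
In both cases $\|\nabla\ell_{t,i}\|^2\le\kappa\delta\le1$.
Let $-s_i$ be the coefficient of $a_{i,t_i}$ in $\ell_{t,i}$, so that $0<s_i\le1$.
Define $a^t$ to have the entry $\delta/s_i$ in position $(i,t_i)$ for each $i$, and zeros elsewhere.
In both cases,
\begin{equation}
\label{eq:at}
\|a^t\|^2=\kappa\delta,\qquad\ell_{t,i}(y,a^t,0)\le-\delta,\qquad\ell_{t',i}(y,a^t,0)\le0\quad\text{for all }t',i,y .
\end{equation}

Let $J=\lceil(S+1)n^3\log(8/\varepsilon)\rceil$, so that $J\le P_{n-m}(\varepsilon)$.
Since $1-\kappa\delta=\delta/\varepsilon$, scaling a packing gives $y_1,\dots,y_J\in\R^{n-m}$ with
\begin{equation}
\label{eq:centers}
\|y_j\|^2\le1-\kappa\delta,\qquad\|y_j-y_{j'}\|^2\ge2\delta\quad(j\ne j').
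\end{equation}
We call the indices $j\in[J]$ \emph{cells}.
Put $L_j(y)=\ip{y_j}y-\frac12\|y_j\|^2+o_j$, where the offsets $o_j\in[0,\tau]$ are chosen so that
\begin{equation}
\label{eq:generic}
\text{no $n+2$ functions $L_j+\ell_{t,i}$ from distinct cells agree at a point.}
\end{equation}
This is possible for the following reason.
Any $n+2$ gradients in $\R^n$ are affinely dependent, so agreement at a point forces a nontrivial affine equation on the offsets.
There are finitely many such equations to avoid.

For a list of keys $V=(t^1,\dots,t^J)$, define
\begin{align*}
h_{j,t}(z)&=L_j(y)+\max_i\ell_{t,i}(z)+\tau\|z\|,\\
F_0(z)&=\max_{j,t}h_{j,t}(z)-\delta+\tau\|z\|,\\
F_V(z)&=\max\Big\{F_0(z),\ \max_jh_{j,t^j}(z)\Big\}.
\end{align*}
The base function $F_0$ does not depend on $V$.
We have $F_0\le F_V\le F_0+\delta$ everywhere.
When $\|z\|\ge1/\tau$, we have $F_0(z)\ge h_{j,t}(z)$ for all $j,t$.
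The function $F_V$ is convex and $(1+2\tau)$-Lipschitz, so $F_V/(1+2\tau)\in\calF_n$.
The oracles of these two functions simulate each other.
We therefore work with $F_V$ and rescale at the end.

The instances are $C_j=\{z\in B_n: y=y_j,\ b=0\}$.
An output $(y_j,a,0)\in C_j$ is a \emph{hit} if $|a_{T+1,t_{T+1}}|>\theta$, where $t=t^j$.

\begin{lemma}
\label{lem:gap}
If $\hat z\in C_j$ is not a hit, then $F_V(\hat z)-\min_{C_j}F_V\ge\delta-5\tau$.
\end{lemma}
\noindent{\bf Proof}:
Let $t=t^j$ and $c=L_j(y_j)$.
Then $F_V(\hat z)\ge c+\ell_{t,T+1}(\hat z)\ge c-2\tau$.
By \eqref{eq:at} and \eqref{eq:centers}, the point $z^\star=(y_j,a^t,0)$ lies in $C_j$, and $L_{j'}(y_j)\le c-\delta+\tau$ for $j'\ne j$.
Hence, for every key $t'$,
\[
h_{j,t}(z^\star)\le c-\delta+\tau,\qquad
h_{j,t'}(z^\star)\le c+\tau,\qquad
h_{j',t'}(z^\star)\le c-\delta+2\tau\quad(j'\ne j).
\]
It follows that $F_V(z^\star)\le c-\delta+3\tau$.
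\hfill$\square$

\subsection{One instance without a model}

\begin{lemma}
\label{lem:single}
Fix a deterministic solver with a fixed model, a cell $j$, and the keys of all other cells.
If $t=t^j$ is uniform, the output on $C_j$ after $T$ calls to $F_V$ is a hit with probability at most $\tau$.
\end{lemma}
\noindent{\bf Proof}:
Let $F^{(k)}$ be obtained from $F_V$ by keeping only $\ell_{t,1},\dots,\ell_{t,k}$ in the term $h_{j,t}$, with $F_0$ unchanged.
Then $F^{(k)}\le F_V$, and $F^{(k)}$ depends on $t$ only through $t_1,\dots,t_k$.
Consider the \emph{ideal run}, in which call $k$ is answered using $F^{(k)}$.
We may assume that the solver makes exactly $T$ calls and returns a point of $C_j$ for every sequence of answers.
In the ideal run, query $k$ depends only on $t_1,\dots,t_{k-1}$, and the output does not depend on $t_{T+1}$.

Say that a vector is \emph{large in row $i$} if its coordinate $a_{i,t_i}$ or $b_{i,t_i}$ exceeds $\theta$ in absolute value.
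A vector of norm at most $\varrho$ has at most $\varrho^2/\theta^2$ coordinates of that size.
So, for any random vector $X$ independent of $t_k,\dots,t_{T+1}$,
\begin{equation}
\label{eq:large}
\Pr\big(\|X\|\le\varrho\text{ and $X$ is large in some row }i\ge k\big)\le\frac{\varrho^2}{\theta^2D}.
\end{equation}

\smallskip
\noindent\textit{Proximal calls.}
Let $(q,\lambda)$ be query $k$ of the ideal run.
Put $z=\prox_{\lambda F^{(k)}}(q)$ and $\tilde q=q/(1+\lambda\tau^2)$.
Call step $k$ \emph{bad} if either of the following holds:
\begin{itemize}
\item $\|\tilde q\|\le2/\tau^2$ and $\tilde q$ is large in row $k$;
\item $\|z\|\le1/\tau$ and $z$ is large in some row $i>k$.
\end{itemize}
By \eqref{eq:large}, this has probability at most $5/(\tau^4\theta^2D)$.
We claim that $F_V(z)=F^{(k)}(z)$ if the step is not bad.
Since $F_V\ge F^{(k)}$, the two functions then have the same proximal point and envelope value at this query.

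If $\|z\|\ge1/\tau$, both functions equal $F_0$ at $z$.
If $z=0$, the claim holds because $\ell_{t,i}(0)$ decreases with $i$.
Otherwise, the optimality condition for $z$ reads
\[
\frac{q-z}\lambda=u+\mu\frac z{\|z\|},
\]
where $\mu\in[\tau,2\tau]$ and $u$ is a convex combination of gradients of functions $L_{j'}+\ell_{t',i}$.
In particular $\|q\|\le1/\tau+2\lambda$, so $\|\tilde q\|\le2/\tau^2$, and therefore $\tilde q$ is not large in row $k$.

Let $e$ be the sum of the two basis vectors for the coordinates $a_{k,t_k}$ and $b_{k,t_k}$.
Since $k\le T$, the definition of the affine pieces gives $\ip e{\nabla\ell_{t',i}}\in\{0,2s\}$ for every $t'$ and $i$.
Thus $\ip eu\ge0$.
As $\mu/\|z\|\ge\tau^2$,
\[
\ip ez=\frac{\ip eq-\lambda\ip eu}{1+\lambda\mu/\|z\|}\le|\ip e{\tilde q}|\le2\theta .
\]
For $i>k$, the difference $\ell_{t,i}(z)-\ell_{t,k}(z)$ is the sum of $s\ip ez$, of one term from each row $k+1,\dots,i$, and of $-4(i-k)\theta$.
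Each of those row terms is at most $2s\theta$.
Hence
\[
\ell_{t,i}(z)-\ell_{t,k}(z)\le2s\theta(i-k+1)-4(i-k)\theta\le0,
\]
which proves the claim.

\smallskip
\noindent\textit{Subgradient calls.}
Let $q$ be query $k$.
Call the step bad if $\|q\|\le1/\tau$ and $q$ is large in some row $i\ge k$.
This has probability at most $1/(\tau^2\theta^2D)$.
Suppose that the step is not bad.
If $\|q\|>1/\tau$, then $F_V=F^{(k)}=F_0$ near $q$.
Otherwise $\ell_{t,i}(q)-\ell_{t,k}(q)\le2\theta-4\theta<0$ for all $i>k$, and again $F_V=F^{(k)}$ near $q$.
The two answers therefore agree.

\smallskip
For either oracle, if no step is bad, the true run equals the ideal run.
By \eqref{eq:large}, the ideal output is a hit with probability at most $1/(\theta^2D)$.
The probability of a hit in the true run is thus at most
\[
\frac{5(T+1)}{\tau^4\theta^2D}=\frac{80(T+1)^3}{\tau^6D}\le\tau .
\tag*{$\square$}
\]

\subsection{What a call reveals about the keys}

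An oracle answer may depend on all the keys at once.
The next lemma shows that conditioning on a suitable refinement of the answer keeps them independent.
For a given query, let $z$ be the returned proximal point, or the query point itself for a subgradient call.
The \emph{trace} of the call is the set of pairs $(j,t^j)$ with $h_{j,t^j}(z)=F_V(z)$.

\begin{lemma}
\label{lem:trace}
Fix a query.
There are at most $2^Q$ possible traces, where $Q=2n^2\log(8/\varepsilon)$.
The trace determines the answer.
The set of lists $V$ with a given trace is a product set $A_1\times\dots\times A_J$.
\end{lemma}
\noindent{\bf Proof}:
By \eqref{eq:generic}, a trace has at most $n+1$ pairs, so there are at most $(1+JD^{T+1})^{n+1}$ traces.
Proposition~\ref{prop:packing}(i) gives $\log J\le\frac n2\log(8/\varepsilon)$.
Also $(T+1)\log D\le n/2$ and $\log(8/\varepsilon)\ge2$.
These bounds give the count.

Given a trace, let $F$ be the maximum of $F_0$ and of the functions $h_{j,t}$ listed in it.
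If $V$ has this trace, then $F_V=F$ near $z$.
Both oracle answers are characterized by local conditions at $z$.
So $z$ and the answer are those of $F$, and they depend only on the trace.
Conversely, suppose that $V$ has the listed keys in the listed cells, and that $h_{j,t^j}(z)<F(z)$ in every other cell.
Then $F_V=F$ near $z$, so $V$ has this trace.
Each of these conditions involves a single key.
\hfill$\square$

\subsection{Many instances with a model}

Let $V$ be uniform.
Fix the random seed of the scheme, so that the scheme is deterministic.
For a string $W\in\{0,1\}^S$, let $\pi_W(V)$ be the fraction of cells $j$ for which the solver, given $W$ and $C_j$ and the oracle of $F_V$, produces a hit.
Put $K=S+1$.
We claim that, for each fixed $W$,
\begin{equation}
\label{eq:moment}
\E\big[\pi_W(V)^K\big]\le(4\tau)^K .
\end{equation}

Draw cells $j_1,\dots,j_K$ uniformly, independently of each other and of $V$.
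Run the solver with the string $W$ on each of them in turn.
The left side of \eqref{eq:moment} is the probability that all $K$ runs are hits.
The \emph{history} after $k$ runs consists of $j_1,\dots,j_k$, the traces of all calls so far, and the keys $t^{j_1},\dots,t^{j_k}$.
It determines which of these runs were hits.
By Lemma~\ref{lem:trace} and induction over the calls, the lists $V$ consistent with it form a product set $R_k$.
Given the history, $V$ is uniform on $R_k$.
These sets are nested, and $R_0$ is the set of all lists.

Put $\Delta=K\big((T+1)Q+\log(1/\tau)\big)$.
Since $n>m$, we have $(T+1)/\tau\le n/3$ and $\log(1/\tau)\le n$.
Therefore
\[
\Delta/\tau\le Kn^3\log(8/\varepsilon)\le J .
\]
Call a set of lists \emph{thin} if it has probability less than $2^{-\Delta}$.
Given $j_1,\dots,j_K$, there are at most $(2^{TQ}D^{T+1})^K\le2^{K(T+1)Q}$ final histories.
Hence $R_K$ is thin with probability at most $\tau^K$.

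Suppose that $R_{k-1}$ is not thin.
Then at most $\Delta$ of its $J$ factors contain fewer than half of all keys.
The cell $j_k$ indexes one of these factors with probability at most $\Delta/J\le\tau$.
For any other cell, condition also on the remaining keys.
Its own key is then uniform on at least half of all keys, so Lemma~\ref{lem:single} bounds the probability of a hit by $2\tau$.
Thus run $k$ is a hit with conditional probability at most $3\tau$.
If $R_K$ is not thin, none of the earlier sets is thin.
The probability of $K$ hits is therefore at most $\tau^K+(3\tau)^K\le(4\tau)^K$, which proves \eqref{eq:moment}.

Whichever string the trainer assigns to $F_V$, the probability of a hit for uniform $V$ and $j$ is at most
\[
\E\max_W\pi_W(V)\le\Big(\sum_W\E\big[\pi_W(V)^K\big]\Big)^{1/K}\le2^{S/K}\cdot4\tau\le8\tau .
\]
Gaps are nonnegative and $\delta\le1$.
By Lemma~\ref{lem:gap}, the expected gap for $F_V/(1+2\tau)$ is at least
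\[
\frac{(1-8\tau)\max\{\delta-5\tau,0\}}{1+2\tau}\ge\delta-15\tau .
\]
This holds for every seed.
Averaging over the seed shows that some pair $(V,j)$ has expected gap at least $\delta-15\tau$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

The quantity $1/(\kappa_T+1/\varepsilon)$ is continuous and strictly increasing in $\varepsilon$.

(i) Fix $0<\varepsilon'<\varepsilon<\varepsilon''<1$.
Choose $\tau\in(0,1/10]$ so small that
\[
\frac1{\kappa_T+1/\varepsilon'}+18\tau\le\delta<\frac1{\kappa_T+1/\varepsilon''}-15\tau .
\]
Then $m$ is fixed, and $P_{n-m}(\varepsilon'')$ grows exponentially by Proposition~\ref{prop:packing}(ii).
Theorem~\ref{thm:main} gives
\[
\log P_{n-m}(\varepsilon'')-O(\log n)\le\log S_n(T,\delta)\le\log P_n(\varepsilon')+O(\log n).
\]
By Proposition~\ref{prop:packing}(iii), both outer terms are within $\frac n2\log(\varepsilon''/\varepsilon')+O(\log n)$ of $\log P_n(\varepsilon)$.
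Divide by $n$, let $n\to\infty$, and then let $\varepsilon',\varepsilon''\to\varepsilon$.

(ii) Fix $\tau$.
For fixed $\varepsilon\in(1,2]$, the number $P_n(\varepsilon)$ is bounded, so Theorem~\ref{thm:main}(i) applies for large $n$.
For fixed $\varepsilon<1$, the number $P_{n-m}(\varepsilon)$ grows exponentially, so Theorem~\ref{thm:main}(ii) applies for large $n$.
Let $\varepsilon\to1$ from each side, and let $\tau\to0$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:accuracy}}
\label{app:accuracy}

Conjugation preserves a bound of the form $F-\eta\le G\le F+\eta$.
Since $(M_{\lambda_0}f)^*=f^*+\frac{\lambda_0}2\|\cdot\|^2$, the promise \eqref{eq:promise} is equivalent to $\sup|f-\hat f|\le\eta$, and the envelope determines $\hat f$.
Minimizing $\hat f$ over $C$ thus gives gap at most $2\eta$.
Ignoring $\hat f$ gives gap at most $1/\kappa_T$ by Lemma~\ref{lem:solver}.

For the lower bound, fix $\tau\in(0,1/10]$ and let $n>m$.
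Use the construction of Appendix~\ref{app:construction} with $J=1$, $y_1=0$, and $\delta=\min\{2\eta,1/\kappa_T\}$.
Lemmas~\ref{lem:gap} and~\ref{lem:single} use only $0<\kappa_T\delta\le1$ and \eqref{eq:centers}, so they still apply.
Put
\[
f=\frac{F_V}{1+2\tau},\qquad\hat f=\frac{F_0+\delta/2}{1+2\tau}.
\]
Both functions lie in $\calF_n$, and $|f-\hat f|\le\eta$.
The function $\hat f$ does not depend on $V$.
By the two lemmas, every solver has expected gap at least $(1-\tau)\max\{\delta-5\tau,0\}/(1+2\tau)\ge\delta-8\tau$ for uniform $V$.
Let $n\to\infty$ and then $\tau\to0$.

Finally, a $(0,T)$-scheme is a solver that ignores $\hat f$.
Taking $\eta=1$ gives $\liminf_n\Err_n(0,T)\ge1/\kappa_T$, and Lemma~\ref{lem:solver} gives the matching upper bound.
\hfill$\square$

\end{document}
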